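# Conditions for Self-Supervised Disentanglement at Every Local Minimum via Random Latent Folds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for self-supervised disentanglement usually describe encoders at or near the global minimum of a nonconvex loss, whereas training is a local search. We study this gap for CRED, the rotational equivariance objective of Liu and Zhou. We work with the population loss, fixed cluster frames, and all continuous encoders under the uniform distance. The latent factors are independent and of three admissible types: (i) uniform on an interval, with suitable unimodal jitter that stays in range; (ii) uniform on a circle, with jitter whose Fourier coefficients form a convex sequence; and (iii) strongly log-concave blocks of dependent coordinates, with a Langevin jitter. When rotation angles are linear in the recorded displacement, **every local minimum has zero loss and encodes each latent coordinate in its own plane**, and no loss barrier separates any encoder from such a solution.

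Separation persists when zero loss is impossible. Let one factor be admissible, let the other augmentations act arbitrarily on the other latents, and remove the unit-norm coupling between planes. Then every local minimum keeps that factor exactly out of the planes not assigned to it, for any angle networks. The restrictions matter. On cyclic factors, symmetric $\alpha$-stable jitter avoids spurious minima at every width if and only if $\alpha\le1$, and unrestricted angle networks admit collapsed local minima. The proofs use random deformations of the latent space that cannot increase the expected loss.

## 1 Introduction

A disentangled representation stores different factors of variation in different parts of the feature vector (Higgins et al., 2018). Observations alone do not determine such a representation (Locatello et al., 2019), but pairs of augmented views often do. Identifiability theorems show that the minimizers of suitable self-supervised losses recover content, individual style variables, or group actions (von Kügelgen et al., 2021; Eastwood et al., 2023; Schmidt et al., 2025).

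Liu and Zhou propose CRED for this purpose. After a clustering stage, CRED trains each augmentation family to rotate its own feature plane. A radius penalty and an angle penalty prevent collapse. The authors prove disentanglement when equivariance is perfect, and they report that training comes close to this on synthetic data.

Two questions remain. First, why should training find these solutions? Circle-valued features can form vortices or wind along the wrong factor, and such configurations are familiar traps in synchronization problems. Second, what remains true when no encoder is perfectly equivariant? A theorem about zero loss is then silent, and a stability bound gives only approximate separation.

We answer both questions at the level of the function-space landscape. The main observation is that CRED's second stage has no term comparing different images. Its loss therefore splits into an average over the values of one factor and a term penalizing changes along that factor. We construct small random maps of the factor, called **folds**, that preserve the first part on average and reduce the second. An encoder that uses the factor in the wrong plane can then be improved by an arbitrarily small change.

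The following results concern the population loss over continuous encoders with fixed frames. Admissible factors are specified in Definition 1.

- With admissible factors and linear angle heads, every local minimum is an exactly disentangled global minimum. Every encoder is joined to one by a path whose loss increases by an arbitrarily small amount (Theorem 2).
- For the loss without the unit-norm coupling, every local minimum excludes an independent admissible factor from the other planes. This needs no small loss and no group structure for the other augmentations (Theorem 3).
- For cyclic factors with stable jitter, the tail exponent $\alpha=1$ is a sharp threshold. Cauchy jitter of any width has no traps, while narrow Gaussian jitter has entangled local minima (Theorem 4).
- Unrestricted angle heads can create collapsed local minima, even for an admissible factor (Proposition 5).

## 2 Related Work

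Identifiability results for contrastive and equivariant learning characterize exact optima (Zimmermann et al., 2021; von Kügelgen et al., 2021; Eastwood et al., 2023; Gupta et al., 2024; Schmidt et al., 2025). Klindt et al. (2026) and Nicollier et al. (2026) also bound the recovery error of joint-embedding models in terms of excess loss. Such bounds do not exclude local minima with large loss. Landscape analyses treat linear or sparse-coding models (Ziyin et al., 2023; Pokle et al., 2022). Spectral losses (HaoChen et al., 2021) reduce to low-rank approximation, whose local minima are global (Baldi & Hornik, 1989). They determine features only up to rotation, and CRED's pointwise radius penalty does not fit that reduction.

With linear heads, CRED is a soft version of the Kuramoto energy. That energy has no spurious minima on sufficiently dense graphs (Ling et al., 2019), and certain random geometric graphs synchronize globally (Abdalla et al., 2022). Raising the feature dimension also removes spurious minima (McRae & Boumal, 2024). Short-range interactions on a circle have stable twisted states (Wiley et al., 2006; De Vita et al., 2024), and the traps in Theorem 4 are of this known kind.

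Our method descends from the theorem of Casten & Holland (1978) and Matano (1979) that stable equilibria of reaction–diffusion equations on convex domains are constant. Jimbo & Morita (1994) and Lopes (1996) treat gradient systems, and Dipierro et al. (2018) treat the spectral fractional Laplacian. Those proofs differentiate a solution along translations. For integral operators, discontinuous stable patterns can exist (Bates & Chmaj, 1999). Averaging over conformal deformations comes from Lawson & Simons (1973) and Xin (1980), and backward composition of random maps is standard (Diaconis & Freedman, 1999). Here the deformations are finite, the encoder need not be differentiable, and the augmentations need not be small.

## 3 Preliminaries

Observations are $x=\varphi(z)$, where $z$ lies in a compact metric space $\mathcal Z$ and $\varphi$ is continuous and injective. Continuous functions of observations are therefore the same as continuous functions of $z$. A training pair has latents $(z,z^+)\in\mathcal Z^2$ and a recorded augmentation parameter $t$.

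**The objective.** We take CRED with $m$ planes, feature dimension $2m+1$, and target radius $\omega$, where $m\omega^2<1$. Each class has a fixed frame $H$, shared by both views. We assume features lie in the open hemisphere around their cluster center, and write

$$
Hf(x)=\Big(\omega u_1(z),\dots,\omega u_m(z),\sqrt{1-\omega^2|u(z)|^2}\Big),\qquad u_j(z)\in\mathbb C .
$$

An **encoder** is a continuous map $u:\mathcal Z\to O$, where $O=\{u\in\mathbb C^m:|u|<1/\omega\}$. The Stage 2 loss of Liu and Zhou, their Equation (14), becomes

$$
\mathcal L=\mathbb E\sum_{j=1}^m\big|u_j(z^+)-e^{\mathrm i\theta_j}u_j(z)\big|^2+\mathbb E\big[W(u(z))+W(u(z^+))\big]+\lambda_\theta\mathcal L_{\rm theta},\tag{1}
$$

$$
W(u)=\lambda\sum_{j=1}^m(|u_j|-1)^2+\omega^{-2}\Big(\sqrt{1-\omega^2|u|^2}-\sqrt{1-m\omega^2}\Big)^2 .\tag{2}
$$

Here $\lambda,\lambda_\theta>0$. The angle $\theta_j$ is predicted by a head, and it is zero unless the applied family is assigned to plane $j$. The penalty $\mathcal L_{\rm theta}$ depends only on the heads.

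We call (1) the **full loss**. The **blockwise loss** omits the last term of (2) and takes $O=\mathbb C^m$. It is the pointwise limit of the full loss as $\omega\to0$.

A **local minimum** has loss no larger than that of any point in some neighborhood, with encoders compared in the uniform norm.

**Definition 1 (Admissible factor).** *A factor consists of a compact space $S$, a law $\rho$, and an augmentation family producing a pair $(s,s^+)$ with recorded displacement $t=s^+-s$. It is admissible if it has one of the following types.*

- **(I) Interval.** *$S=[0,1]$ and $\rho$ is uniform. A displacement is proposed with density $k(|t|)$, and is replaced by $0$ if it would leave $S$. The function $k$ is nonincreasing, and is either strictly decreasing on $(0,1)$ or zero on $(1/2,\infty)$.*
- **(C) Circle.** *$S=\mathbb R/2\pi\mathbb Z$ and $\rho$ is uniform. The displacement is symmetric and independent of $s$. The sequence $\psi(q)=1-\mathbb E\cos(qt)$ is concave on $\{0,1,2,\dots\}$, and $\psi(1)>0$.*
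- **(L) Log-concave block.** *$S$ is a convex body with smooth boundary and $\rho\propto e^{-V}$, where $V$ is smooth and $\nabla^2V\succeq\kappa I$ for some $\kappa>0$. To obtain $s^+$, run the reflected Langevin diffusion for $\rho$ from $s$ for an independent exponential time of mean $\varepsilon>0$.*

In each case $(s,s^+)$ is exchangeable with marginal $\rho$. Type (I) includes Gaussian and Laplace jitter of any width, and uniform jitter of magnitude up to half the range. Type (C) includes wrapped Cauchy jitter of any width. Type (L) allows dependent coordinates, such as a correlated Gaussian truncated to a smooth convex set.

## 4 Random Folds of the Latent Space

### 4.1 Slice Losses

Write $z=(s,z')$ and regard an encoder as a map $U:s\mapsto u(s,\cdot)$. Each value $U(s)$ is a whole function of the other latents.

**Definition 2 (Slice loss).** *Let $\mathcal O$ be a convex open subset of a real Banach space $X$. A slice loss is a functional on $C(S;\mathcal O)$ of the form*

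$$
\mathcal E(U)=\int_S\Phi(U(s))\,d\rho(s)+\mathcal D(U),\qquad \mathcal D(U)=\mathbb E\,Q\big(U(s^+)-U(s)\big).\tag{3}
$$

*Here $Q(A)=Q(A,A)$ for a bounded symmetric bilinear form with $Q(A)>0$ whenever $A\ne0$. The function $\Phi:\mathcal O\to\mathbb R$ is locally Lipschitz and has one-sided directional derivatives satisfying*

$$
\partial\Phi(A;B)+\partial\Phi(A;-B)\le0.\tag{4}
$$

Condition (4) holds for a $C^1$ function minus a continuous convex function, which covers the radius penalty. The function $\Phi$ may have any number of local minima. It will contain all the other augmentations and their heads.

### 4.2 The Folding Theorem

A **fold** is a random continuous map $T:S\to S$ such that, for all continuous $F$ and $U$,

$$
\mathbb E\int F(Ts)\,d\rho(s)=\int F\,d\rho,\qquad \mathbb E\,\mathcal D(U\circ T)\le\mathcal D(U).\tag{5}
$$

The first identity removes $\Phi$ from the comparison:

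$$
\mathcal E(U)-\mathbb E\,\mathcal E(U\circ T)=\mathcal D(U)-\mathbb E\,\mathcal D(U\circ T)\ge0.\tag{6}
$$

On the interval, our folds shift left or right at random and clip at a random point near the boundary. On the circle they are Möbius maps. For a log-concave block they are Langevin flows.

**Theorem 1 (Folding Theorem).** *Let $\mathcal E$ be a slice loss for an admissible factor.*

*(a) Every local minimum of $\mathcal E$ is constant in $s$.*

*(b) For every $U\in C(S;\mathcal O)$ and $\eta>0$, some continuous path joins $U$ to a constant map with $\mathcal E\le\mathcal E(U)+\eta$ throughout. Every map on the path takes values in the convex hull of $U(S)$.*

The dimension of $X$ plays no role. We can therefore treat the factors one at a time, without understanding the landscape in the remaining factors.

## 5 Theoretical Results

Complete proofs are given in Appendix A.

### 5.1 Disentanglement at Every Local Minimum

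**Assumption 1 (Product model with linear heads).**

1. ***Latents.*** *$\mathcal Z=\mathcal Y\times S_1\times\dots\times S_n$. The class $y$ has full support on the finite set $\mathcal Y$. The class and the factors are independent. Each factor is admissible, and its family changes only that factor. The scalar coordinates of the factors are $z_1,\dots,z_m$.*
2. ***Heads.*** *Plane $j$ has angle $\theta_j=c_jt_j$, where $t_j$ is the displacement of $z_j$. For a cyclic coordinate, $c_j=1$. Otherwise $c_j\in(-\bar c_j,\bar c_j)$ is trained, and*
$$
\mathcal L_{\rm theta}=\sum_{j\text{ non-cyclic}}\mathbb E\big[(\epsilon_\theta-|c_jt_j|)_+\mathbf 1\{|t_j|\ge t_0\}\big],
$$
*with $\mathbb P(|t_j|\ge t_0)>0$ and $0<\epsilon_\theta<\bar c_jt_0$.*
3. ***Sampling.*** *Either each pair uses one randomly chosen family, or the families are applied independently and composed. Every family is used with positive probability. In the composed case, each family's Markov operator, including the chance of not applying it, is positive definite.*

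Positive definiteness holds whenever the application probability is below $1/2$. It holds at any application probability for Gaussian or Laplace jitter in (I), wrapped Cauchy jitter in (C), and all of (L).

**Theorem 2 (No Spurious Minima).** *Under Assumption 1, the following hold for both the full and the blockwise loss.*

*(a) Every local minimum $(u,c)$ has $\mathcal L=0$. Moreover, $c_j\ne0$ for every $j$, and there are phases $\beta_{y,j}$ with*

$$
u_j(z)=\exp\big(\mathrm i(c_jz_j+\beta_{y,j})\big)\qquad\text{for all }z\in\mathcal Z.\tag{7}
$$

*(b) For every $(u,c)$ and $\eta>0$, some continuous path joins $(u,c)$ to a zero-loss solution with $\mathcal L\le\mathcal L(u,c)+\eta$ throughout.*

Cyclic coordinates make exactly one turn. If $\bar c_j$ times the range of each non-cyclic $z_j$ is at most $2\pi$, then within each class plane $j$ determines $z_j$. This is the strong disentanglement of Liu and Zhou, with local minimality in place of perfect equivariance. No small-loss or initialization condition is needed.

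### 5.2 Disentanglement without Perfect Equivariance

We now make assumptions about only one factor.

**Assumption 2 (One orthogonal factor).** *$\mathcal Z=S\times\mathcal Z'$ with $\mathcal Z'$ compact. The factor $s$ is admissible and independent of $z'$, whose law has full support. With probability $p>0$, a pair uses the family of $s$ and leaves $z'$ fixed. Otherwise $s$ is unchanged, and $(z',z'^+,\theta)$ has an arbitrary law with the given $z'$-marginal, independent of $s$.*

The other augmentations may be noisy, non-invertible, or non-commuting. Their heads may be arbitrary, and the coordinates of $z'$ may be dependent. Zero loss need not be attainable.

**Theorem 3 (Exact Subspace Exclusivity).** *Under Assumption 2, hold all heads fixed.*

*(a) At every local minimum of the blockwise loss, each plane not assigned to the family of $s$ is independent of $s$. The heads of that family may be arbitrary.*

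*(b) The same holds for the full loss if that family has linear heads $\theta_j=c_jt_j$, with $c_j=1$ in type (C).*

*(c) For the blockwise loss in type (I), suppose $k(1)\ge\gamma>0$ and $k(d)-k(d')\ge\gamma(d'-d)$ for $0<d<d'\le1$. Take any encoder, any plane $j$ not assigned to $s$, and any $h\in(0,1/4]$. There is a $1$-Lipschitz map $T:S\to S$ with $\sup_s|Ts-s|\le h$ such that replacing $u_j(s,z')$ by $u_j(Ts,z')$ lowers the loss by at least*

$$
\tfrac12\,p\gamma h^2\;\mathbb E\operatorname{Var}\big(u_j\mid z'\big).
$$

A joint local minimum over encoder and heads is also a local minimum with the heads fixed, so (a) and (b) apply to it. In both cases, failure of equivariance elsewhere causes no leakage of $s$ at all.

Part (c) covers approximate local minima. Suppose $u_j$ is $\Lambda$-Lipschitz in $s$, and no change of uniform size at most $\delta\le\Lambda/4$ lowers the loss by more than $\xi$. Taking $h=\delta/\Lambda$ gives

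$$
\mathbb E\operatorname{Var}(u_j\mid z')\le\frac{2\xi\Lambda^2}{p\gamma\delta^2}.
$$

This bound does not involve the value of the loss.

### 5.3 Sources of Spurious Minima

Wrapped symmetric $\alpha$-stable jitter of width $\sigma$ has $\psi(q)=1-\exp(-|\sigma q|^\alpha)$. It is Cauchy at $\alpha=1$ and Gaussian at $\alpha=2$.

**Theorem 4 (Tail Threshold for Cyclic Factors).** *Consider one class and two independent uniform cyclic factors with this jitter. Use the heads $\theta_j=t_j$, and choose one family per pair with equal probabilities. For either loss:*

*(a) If $0<\alpha\le1$, every local minimum has zero loss, for every $\sigma>0$.*

*(b) If $1<\alpha\le2$, then for all sufficiently small $\sigma$ there is a local minimum of positive loss with $u_1=r_1e^{\mathrm i(z_1+z_2)}$ for some $r_1>0$.*

The two regimes have the same zero-loss solutions. Identifiability alone therefore cannot distinguish augmentations that create traps from those that do not.

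**Proposition 5 (Collapse with Unrestricted Heads).** *Consider one class and one uniform cyclic factor with symmetric displacement $t\in(-\pi,\pi)$ independent of $s$. Let the head $g$ range over measurable maps into $(-\pi,\pi)$ with the uniform distance, and let*

$$
\mathcal L_{\rm theta}=\mathbb E\big[(\epsilon_\theta-|g(t)|)_+\mathbf 1\{|t|\ge t_0\}\big].
$$

*Suppose $\mathbb P(|t|\ge t_0)>0$, $0<\epsilon_\theta<\min(t_0,\pi/2)$, and $\lambda_\theta>2\sin\epsilon_\theta$. Then, for either loss, zero is attainable, but some local minimum has a constant encoder and positive loss.*

The trapped head predicts the same rotation for opposite displacements. A linear head rules this out.

## 6 Limitations and Future Directions

Our results concern the population landscape over all continuous encoders. They do not prove that stochastic gradient descent converges for a particular network. A restricted parameterization, a finite sample, or discrete factor values may introduce further minima. The frames and the assignment of planes are given, and Theorem 2 restricts CRED's angle networks to linear heads.

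Admissibility is a sufficient condition, and we prove a sharp threshold only within the stable family. Type (I) requires rejecting out-of-range augmentations, and type (L) uses a specific jitter. We do not treat ordinary additive jitter on nonuniform factors. Losses that compare different images, including InfoNCE, fall outside Definition 2.

## 7 Conclusion

For admissible factors and linear heads, every local minimum of CRED's population loss over continuous encoders is exactly disentangled. For the blockwise loss, an independent admissible factor stays out of the other planes even when equivariance fails. The results suggest two design choices: use linear angle heads, and use Cauchy jitter for cyclic factors.

## References

P. Abdalla, A. S. Bandeira, and C. Invernizzi. Guarantees for spontaneous synchronization on random geometric graphs. arXiv:2208.12246, 2022.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2, 1989.

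P. W. Bates and A. Chmaj. An integrodifferential model for phase transitions: Stationary solutions in higher space dimensions. *J. Stat. Phys.*, 95, 1999.

R. G. Casten and C. J. Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. *J. Differential Equations*, 27, 1978.

C. De Vita, J. Fernández Bonder, and P. Groisman. The energy landscape of the Kuramoto model in random geometric graphs in a circle. arXiv:2402.06744, 2024.

P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41, 1999.

S. Dipierro, N. Soave, and E. Valdinoci. On stable solutions of boundary reaction-diffusion equations and applications to nonlocal problems with Neumann data. *Indiana Univ. Math. J.*, 67, 2018.

C. Eastwood et al. Self-supervised disentanglement by leveraging structure in data augmentations. arXiv:2311.08815, 2023.

M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, second edition, 2011.

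S. Gupta, J. Robinson, D. Lim, S. Villar, and S. Jegelka. Structuring representation geometry with rotationally equivariant contrastive learning. *ICLR*, 2024.

J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.

S. Jimbo and Y. Morita. Stability of nonconstant steady-state solutions to a Ginzburg–Landau equation in higher space dimensions. *Nonlinear Analysis*, 22, 1994.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

H. B. Lawson and J. Simons. On stable currents and their application to global problems in real and complex geometry. *Ann. of Math.*, 98, 1973.

S. Ling, R. Xu, and A. S. Bandeira. On the landscape of synchronization networks: A perspective from nonconvex optimization. *SIAM J. Optim.*, 29, 2019.

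J. Liu and Z. Zhou. Self-supervised disentanglement via cluster-dependent subspace rotational equivariance. Preprint.

F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

O. Lopes. Radial and nonradial minimizers for some radially symmetric functionals. *Electron. J. Differential Equations*, 1996.

H. Matano. Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publ. RIMS*, 15, 1979.

A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 34, 2024.

L. Nicollier et al. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656, 2026.

A. Pokle, J. Tian, Y. Li, and A. Risteski. Contrasting the landscape of contrastive and non-contrastive learning. *AISTATS*, 2022.

T. Schmidt, S. Schneider, and M. Bethge. Equivariance by contrast: Identifiable equivariant embeddings from unlabeled finite group actions. arXiv:2510.21706, 2025.

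H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*, 9, 1979.

E. C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc.*, 25, 1926.

J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

D. A. Wiley, S. H. Strogatz, and M. Girvan. The size of the sync basin. *Chaos*, 16, 2006.

Y. L. Xin. Some results on stable harmonic maps. *Duke Math. J.*, 47, 1980.

R. S. Zimmermann et al. Contrastive learning inverts the data generating process. *ICML*, 2021.

L. Ziyin, E. S. Lubana, M. Ueda, and H. Tanaka. What shapes the loss landscape of self-supervised learning? *ICLR*, 2023.

## A Theoretical Analysis and Proofs

Appendix A.1 constructs the folds, and Appendix A.2 proves Theorem 1. Appendix A.3 writes CRED as a slice loss. Appendices A.4–A.7 prove the results of Section 5 in order.

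Throughout, $\mathcal H$ is the Hilbert space obtained by completing $X$ under $Q$. A continuous map into $X$ is also continuous into $\mathcal H$.

### A.1 Construction of the Folds

#### A.1.1 Interval Factors

Fix $h\in(0,1/4]$. Draw $a\in[0,h]$ with distribution function $F_h(x)=2x/(x+h)$. With equal probabilities, let $T$ be one of

$$
T_-(s)=\max(s-h,\,a),\qquad T_+(s)=\min(s+h,\,1-a).
$$

Both maps are $1$-Lipschitz and move every point by at most $h$.

**Lemma 1.** *In type (I), $T$ is a fold, and*

$$
\mathcal D(U)-\mathbb E\,\mathcal D(U\circ T)=2\iint_{0<x<y<1}\Delta_h(x,y)\,Q\big(U(x)-U(y)\big)\,dx\,dy.\tag{8}
$$

*The kernel $\Delta_h$ is nonnegative and satisfies $\Delta_h(x,y)=\Delta_h(1-y,1-x)$. It vanishes when $h<x<y<1-h$. For $x<h$,*

$$
\Delta_h(x,y)=
\begin{cases}
\dfrac{h}{(x+h)^2}\displaystyle\int_0^{x+h}\big[k(y-x)-k(y-x+r)\big]\,dr,&y<1-h,\\[3mm]
k(y-x),&y>1-h.
\end{cases}\tag{9}
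$$

*Proof.* The distribution of $a$ satisfies

$$
F_h(x)+(x+h)F_h'(x)=2\qquad(0<x<h).\tag{10}
$$

The image of Lebesgue measure under $T_-$ is Lebesgue measure on $(a,1-h)$, plus an atom of mass $a+h$ at $a$. After averaging over $a$, its density is $2$ on $(0,h)$, $1$ on $(h,1-h)$, and $0$ on $(1-h,1)$. The corresponding densities for $T_+$ are $0,1,2$. Their average is $1$, which proves the first identity in (5).

We have

$$
\mathcal D(U)=2\iint_{s<s'}k(s'-s)\,Q\big(U(s)-U(s')\big)\,ds\,ds'.
$$

Push the measure $k(s'-s)\,ds\,ds'$ forward by $T_-\times T_-$. Pairs with equal images contribute nothing. The other image pairs $x<y<1-h$ arise in two ways.

- If neither point is clipped, they have density $k(y-x)\mathbf 1\{a<x\}$.
- If only the left point is clipped, then $x=a$, and $y$ has density $\int_0^{a+h}k(y-a+r)\,dr$.

After averaging over $a$, the density is $k(y-x)$ for $x>h$. For $x<h$, by (10), it is

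$$
F_h(x)k(y-x)+F_h'(x)\int_0^{x+h}k(y-x+r)\,dr=2k(y-x)-2\Delta_h(x,y).
$$

It is zero for $y>1-h$. The calculation for $T_+$ is the mirror image. Averaging the two gives the density $k(y-x)-\Delta_h(x,y)$ everywhere off the diagonal, which proves (8). Finally, $\Delta_h\ge0$ because $k$ is nonincreasing. $\square$

#### A.1.2 Cyclic Factors

Identify $S$ with the unit circle. For $|a|<1$, define

$$
M_a(\zeta)=\frac{\zeta+a}{1+\bar a\zeta}.
$$

Fix $r\in(0,1)$ and let $T=M_{re^{\mathrm i\phi}}$, with $\phi$ uniform. Then $T\to\mathrm{id}$ uniformly in $\zeta$ and $\phi$ as $r\to0$.

**Lemma 2.** *In type (C), $T$ is a fold. If $U$ is nonconstant, then $\mathbb E\,\mathcal D(U\circ T)<\mathcal D(U)$.*

*Proof.* We have $T(\zeta)=e^{\mathrm i\phi}M_r(e^{-\mathrm i\phi}\zeta)$. Rotation invariance of $\rho$ gives the first identity in (5).

Complexify $\mathcal H$ and expand $U=\sum_q\widehat U(q)\zeta^q$. Then

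$$
\mathcal D(U)=2\sum_{q\in\mathbb Z}\psi(|q|)\,\|\widehat U(q)\|^2 .
$$

This form is rotation invariant. Hence $\mathcal D(U\circ T)$ is its value at $\sum_q\widehat U(q)e^{\mathrm iq\phi}M_r^q$, where $M_r^q$ denotes the pointwise power. Averaging over $\phi$ removes the cross terms:

$$
\mathbb E\,\mathcal D(U\circ T)=2\sum_q\|\widehat U(q)\|^2\sum_{l\in\mathbb Z}\psi(|l|)\,\pi_q(l),\qquad \pi_q(l)=\big|\widehat{M_r^q}(l)\big|^2.\tag{11}
$$

This is immediate for trigonometric polynomials. It extends to all $U$ because composition with $M_r$ and the form $\mathcal D$ are bounded on $L^2$.

Let $q\ge1$ and $f=M_r^q$. The function $f$ is holomorphic near the closed disc and has modulus one on the circle. Thus $\pi_q$ is a probability distribution on $\{0,1,\dots\}$. By the argument principle, its mean is

$$
\sum_l l\,\pi_q(l)=\frac1{2\pi\mathrm i}\oint\frac{f'}{f}\,d\zeta=q.
$$

Jensen's inequality gives $\sum_l\psi(l)\pi_q(l)\le\psi(q)$.

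This inequality is strict. We have $\pi_q(0)=r^{2q}>0$, and $\pi_q$ has infinite support because $f$ has a pole. Equality would require a supporting line of $\psi$ to agree with $\psi$ at $0$ and at arbitrarily large integers. Since $\psi$ is bounded and $\psi(0)=0$, that line would be zero. This contradicts $\psi(1)>0$.

Negative $q$ follow by conjugation, and the term $q=0$ vanishes. Substituting in (11) proves the lemma. $\square$

#### A.1.3 Log-Concave Blocks

We use the following standard facts (Tanaka, 1979; Fukushima et al., 2011). With $\nu$ the outward normal and $\ell$ the boundary local time, the equation

$$
dX_\tau=-\nabla V(X_\tau)\,d\tau+\sqrt2\,dB_\tau-\nu(X_\tau)\,d\ell_\tau
$$

has a pathwise unique strong solution in $S$. It is reversible for $\rho$, with Dirichlet form $\int|\nabla G|^2d\rho$ on $H^1(S)$.

Drive all initial points by the same Brownian motion. By convexity of $S$, reflection cannot increase the distance between two solutions. Strong convexity of $V$ then gives

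$$
|X^s_\tau-X^{s'}_\tau|\le e^{-\kappa\tau}|s-s'|.\tag{12}
$$

Define $T_\tau(s)=X^s_\tau$ on a countable dense set and extend by continuity.

**Lemma 3.** *In type (L), $T_\tau$ is a fold. If $U$ is nonconstant, there is $c_U>0$ such that*

$$
\mathcal D(U)-\mathbb E\,\mathcal D(U\circ T_\tau)\ge c_U(1-e^{-2\kappa\tau}).\tag{13}
$$

*For every fixed $\delta>0$, we have $\mathbb P(\sup_s|T_\tau s-s|>\delta)=O(\tau^2)$.*

*Proof.* Stationarity gives the first identity in (5).

Let $-\mathsf A$ be the generator. The augmentation has Markov operator $R=(I+\varepsilon\mathsf A)^{-1}$. For a continuous scalar function $F$, with norms in $L^2(\rho)$,

$$
\mathbb E\big(F(s^+)-F(s)\big)^2=2\langle F,(I-R)F\rangle=2\min_{G\in H^1}\big\{\|F-G\|^2+\varepsilon\|\nabla G\|^2\big\}.
$$

The minimizer is $G=RF$.

For $G\in C^1(S)$, use $G\circ T_\tau$ as a competitor for $F\circ T_\tau$. By (12),

$$
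|\nabla(G\circ T_\tau)|\le e^{-\kappa\tau}\,|\nabla G|\circ T_\tau\quad\text{almost everywhere}.
$$

Taking expectations and using stationarity gives

$$
\mathbb E\,\mathcal D(F\circ T_\tau)\le2\big\{\|F-G\|^2+\varepsilon e^{-2\kappa\tau}\|\nabla G\|^2\big\}.
$$

Let $G\to RF$ in $H^1$. The expected decrease in $\mathcal D$ is at least $2\varepsilon(1-e^{-2\kappa\tau})\|\nabla RF\|^2$. This is positive for nonconstant $F$, since $R$ is injective and fixes constants. Summing over the coordinates of $U$ in an orthonormal basis of $\mathcal H$ proves (5) and (13).

For the last assertion, apply Itô's formula to $|X^s_\tau-s|^2$ and $|X^s_\tau-s|^4$. The reflection terms are nonpositive, and the drift and diameter are bounded. The second moment is therefore $O(\tau)$. The derivative of the fourth moment is at most a constant times the second moment, so the fourth moment is $O(\tau^2)$.

Apply Markov's inequality at each point of a finite $\delta/3$-net. If no net point moves by more than $\delta/3$, then by (12) no point moves by more than $\delta$. $\square$

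### A.2 Proof of Theorem 1

For a given $U$, put $\mathcal E_0=\min_s\Phi(U(s))$. Every continuous $M:S\to S$ satisfies $\mathcal E(U\circ M)\ge\mathcal E_0$. Since $U(S)$ is compact, the map $M\mapsto\mathcal E(U\circ M)$ is uniformly continuous in the uniform norm.

#### A.2.1 Local Minima

Let $U$ be a local minimum.

**Type (C).** For small $r$, every $U\circ T$ lies in the neighborhood where $U$ is minimal. Hence $\mathbb E\,\mathcal E(U\circ T)\ge\mathcal E(U)$. By (6) and Lemma 2, $U$ is constant.

**Type (L).** Except on an event of probability $O(\tau^2)$, the map $U\circ T_\tau$ lies in that neighborhood. On the exceptional event its loss is at least $\mathcal E_0$. Thus

$$
\mathbb E\,\mathcal E(U\circ T_\tau)\ge\mathcal E(U)-O(\tau^2).
$$

For nonconstant $U$ and small $\tau$, this contradicts (6) and (13).

**Type (I).** Choose $h$ so small that every $U\circ T$ lies in an open neighborhood where $U$ is minimal. By (6), $\mathcal E(U\circ T)=\mathcal E(U)$ almost surely, and the integral in (8) vanishes.

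Suppose first that $k$ is strictly decreasing on $(0,1)$. Then $\Delta_h(x,y)>0$ for $x<h$ and $x<y<1-h$. By continuity, $U$ is constant on $[0,1-h]$. By symmetry it is constant on $[h,1]$, and hence on $S$.

It remains to treat $e:=\sup\{d:k(d)>0\}\le1/2$. Here $k>0$ on $(0,e)$. We also require $h<e/2$.

*Step 1: $U$ is constant near each endpoint.* By (9), $\Delta_h(x,y)>0$ when $0<x<h$ and $e-h<y-x<e$. These conditions imply $y<1-h$, and they allow $y=e$ for every $x\in(0,h)$. Continuity gives $U(x)=U(e)$ on $[0,h]$. Symmetrically, $U$ is constant on $[1-h,1]$.

*Step 2: a first-order condition.* Fix $B\in X$ and set

$$
I_U(s)=\int_0^1k(|s-s'|)\,Q\big(U(s)-U(s'),B\big)\,ds'.
$$

Perturb $U$ by $\pm\tau\chi B$, where $\chi\ge0$ is continuous, and let $\tau\downarrow0$. Local minimality and dominated convergence give

$$
\int_0^1\chi(s)\big[\partial\Phi(U(s);\pm B)\pm4I_U(s)\big]\,ds\ge0.
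$$

Both brackets are therefore nonnegative almost everywhere. Their sum is nonpositive by (4), so

$$
\partial\Phi(U(s);B)+4I_U(s)=0\quad\text{for almost every }s.\tag{14}
$$

*Step 3: $U$ is constant on $[0,e]$.* By Step 1, $U\circ T_+$ equals $\widetilde U(s)=U(\min(s+h,1))$ for every value of $a$. Thus $\mathcal E(\widetilde U)=\mathcal E(U)$. Since $\widetilde U$ lies in the same open neighborhood, it is also a local minimum.

For $s\in(h,e)$, compare (14) for $U$ at $s$ with (14) for $\widetilde U$ at $s-h$. The $\Phi$ terms agree. Also,

$$
I_{\widetilde U}(s-h)=\int_h^{1+h}k(|s-s'|)\,Q\big(U(s)-U(\min(s',1)),B\big)\,ds'.
$$

The part $s'>1$ vanishes, because there $s'-s>1-e\ge e$. Subtracting the two identities and using Step 1 gives

$$
\Big(\int_0^hk(s-s')\,ds'\Big)\,Q\big(U(s)-U(0),B\big)=0
$$

for almost every $s\in(h,e)$. The first factor is positive. By continuity and the arbitrariness of $B$, we obtain $U=U(0)$ on $[0,e]$.

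*Step 4: continuation.* Let $b\ge e$ be the largest number such that $U=U(0)$ on $[0,b]$, and suppose $b<1$. Put $w(s)=Q(U(s)-U(0),B)$, extended by zero beyond $1$. For almost every $s\in(0,b)$, Equation (14) reads

$$
\partial\Phi(U(0);B)=4\int_b^\infty k(s'-s)\,w(s')\,ds'.
$$

The right side is continuous in $s$, and it vanishes at $s=0$ because $b\ge e$. It therefore vanishes on $[0,b]$. Substituting $s=b-e+\sigma$ and $\widetilde k(x)=k(e-x)$ gives

$$
\int_0^\sigma\widetilde k(\sigma-x)\,w(b+x)\,dx=0\qquad(0<\sigma<e).
$$

Titchmarsh's theorem (1926) states that if the convolution of two functions in $L^1(0,e)$ vanishes on $(0,e)$, then they vanish almost everywhere on initial intervals whose lengths sum to at least $e$. Since $\widetilde k>0$ on $(0,e)$, we get $w=0$ on $(b,b+e)$. This holds for every $B$, contradicting the choice of $b$. Part (a) follows.

#### A.2.2 Paths

**Types (I) and (L).** Choose $\delta>0$ such that

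$$
\sup|M-M'|\le\delta\quad\Longrightarrow\quad|\mathcal E(U\circ M)-\mathcal E(U\circ M')|\le\eta/2.
$$

Let $T_1,T_2,\dots$ be independent identically distributed folds. Set $M^{(0)}=\mathrm{id}$ and $M^{(N)}=T_1\circ\dots\circ T_N$. Applying (6) conditionally shows that $\mathcal E(U\circ M^{(N)})-\mathcal E_0$ is a nonnegative supermartingale. By the maximal inequality, with probability at least

$$
p_0=\frac{\eta/2}{\mathcal E(U)-\mathcal E_0+\eta/2}>0,
$$

we have $\mathcal E(U\circ M^{(N)})<\mathcal E(U)+\eta/2$ for every $N$.

In type (I), take $h\le\delta$. A composition of $\lceil1/h\rceil$ maps of the form $T_-$ is constant. Hence $M^{(N)}$ is eventually constant, almost surely.

In type (L), choose $\tau_0>0$ with $e^{-\kappa\tau_0}\operatorname{diam}S\le\delta$. Use folds of duration $\tau$, and take $N=\lceil\tau_0/\tau\rceil$. By (12), $M^{(N)}$ is within $\delta$ of a constant map. The probability that any of these $N$ folds moves a point by more than $\delta$ is $O(N\tau^2)=O(\tau)$. This is below $p_0$ for small $\tau$.

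In both cases we obtain a finite sequence of $1$-Lipschitz maps, starting at the identity and ending within $\delta$ of a constant map. Consecutive maps are within $\delta$ of each other, and each has loss below $\mathcal E(U)+\eta/2$. Append the constant map and interpolate linearly, using convexity of $S$. Composing with $U$ gives the required path.

**Type (C).** Assume $U$ is nonconstant, and define $J(a)=\mathcal E(U\circ M_a)$ on the open unit disc. This function is continuous.

The map $M_a\circ M_{re^{\mathrm i\phi}}$ equals $M_{a'}$ precomposed with a rotation, where $a'=M_a(re^{\mathrm i\phi})$. The loss is invariant under precomposition with rotations. Lemma 2, applied to $U\circ M_a$ with small $r$, therefore shows that $J$ has no local minimum.

Let $\Omega$ be the component of $\{J<J(0)+\eta/2\}$ containing $0$. It is open and path connected. If its closure were compact in the disc, $J$ would attain a local minimum inside $\Omega$. Thus there are points $a_N\in\Omega$ converging to some $\zeta_0$ on the unit circle.

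For $\zeta\ne-\zeta_0$, we have $M_{a_N}(\zeta)\to\zeta_0$. The closed convex hull of $U(S)$ is a compact subset of $\mathcal O$. Dominated convergence gives

$$
\sup_{0\le\tau\le1}\Big|\mathcal E\big((1-\tau)\,U\circ M_{a_N}+\tau U(\zeta_0)\big)-\Phi(U(\zeta_0))\Big|\longrightarrow0.
$$

In particular, $\Phi(U(\zeta_0))\le J(0)+\eta/2$. For large $N$, follow a path in $\Omega$ from $0$ to $a_N$, and then this straight segment to the constant $U(\zeta_0)$. This proves (b). $\square$

### A.3 CRED as a Slice Loss

**Lemma 4.** *Under Assumption 2, fix the heads. Let $\mathcal J$ be the set of all planes, or a single plane in the case of the blockwise loss. Suppose that on each $j\in\mathcal J$, the family of $s$ has angle either zero or $c_jt_j$, with $c_j=1$ in type (C). Set $v_j=u_j$ in the first case and $v_j=e^{-\mathrm ic_js_j}u_j$ in the second.*

*Then the terms of the loss involving $\mathcal J$ form a slice loss in $U(s)=(v_j(s,\cdot))_{j\in\mathcal J}$.*

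*Proof.* Let $X=C(\mathcal Z';\mathbb C^{\mathcal J})$, viewed as a real space. Let $\mathcal O$ consist of the maps with values in the feature domain. This set is convex and open.

The change from $u$ to $v$ preserves all moduli. For a pair using the family of $s$, it turns the equivariance error into $|v(s^+,z')-v(s,z')|^2$. For any other pair, both views are multiplied by the same phase, so the error is unchanged.

Since $s$ and $s^+$ both have law $\rho$, we obtain (3) with $Q(A)=p\,\mathbb E|A(z')|^2$ and

$$
\begin{aligned}
\Phi(A)={}&(1-p)\,\mathbb E\sum_{j\in\mathcal J}\big|A_j(z'^+)-e^{\mathrm i\theta_j}A_j(z')\big|^2\\
&+(1+p)\,\mathbb E\,W(A(z'))+(1-p)\,\mathbb E\,W(A(z'^+)).
\end{aligned}
$$

Expectations involving $z'^+$ are conditional on using another family. For a single plane, $W$ means its radius penalty.

Full support of $z'$ makes $Q$ positive definite. The function $W$ is smooth apart from the term $-2\lambda\sum_j|u_j|$. Hence $\Phi$ is a $C^1$ function minus a continuous convex function, and (4) holds. $\square$

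### A.4 Proof of Theorem 2

Set $v_j=e^{-\mathrm ic_jz_j}u_j$. The map $(u,c)\mapsto(v,c)$ is a homeomorphism, and

$$
\mathcal L=\mathbb E|v(z^+)-v(z)|^2+2\,\mathbb E\,W(v(z))+\lambda_\theta\mathcal L_{\rm theta}(c).\tag{15}
$$

The slopes now appear only in the last term.

**Slice form.** With one family per pair, Lemma 4 shows that the first two terms of (15) form a slice loss for each factor.

For composed sampling, fix a factor and let $P=(1-p)I+pP_0$ be its Markov operator. Here $P_0$ is the operator of the admissible pair. Let $P'$ be the tensor product of the other families' operators and the identity on classes. It is positive definite, because a tensor product of nonnegative injective self-adjoint operators is nonnegative and injective. We have

$$
\mathbb E|v(z^+)-v(z)|^2=2\langle v,(I-P\otimes P')v\rangle,
$$

$$
I-P\otimes P'=p\,(I-P_0)\otimes P'+I\otimes(I-P').
$$

Thus (3) again holds, with

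$$
Q(A,B)=p\operatorname{Re}\langle A,P'B\rangle,\qquad \Phi(A)=2\langle A,(I-P')A\rangle+2\,\mathbb E\,W(A(z')).
$$

**Part (a).** At a local minimum, Theorem 1(a) shows that $v$ is independent of every factor. Hence $v=v(y)$.

For each class, keep the phases fixed and move the squared radii along

$$
|v_j(\tau)|^2=(1-\tau)|v_j|^2+\tau,\qquad0\le\tau\le1,\tag{16}
$$

choosing any phase if $v_j=0$. Each radius moves monotonically to $1$, and $|v|^2$ moves monotonically to $m$. The path stays in $O$. It strictly decreases $W$ unless every radius is already $1$. Local minimality therefore gives $|v_j(y)|=1$, which proves (7).

Each summand of $\mathcal L_{\rm theta}$ is nonincreasing in $|c_j|$, and is strictly decreasing wherever it is positive. It is positive at $c_j=0$, and it vanishes for $|c_j|\ge\epsilon_\theta/t_0$. Since $\epsilon_\theta/t_0<\bar c_j$, local minimality forces each summand to vanish. Thus $c_j\ne0$ and $\mathcal L=0$.

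**Part (b).** Apply Theorem 1(b) to the $n$ factors in turn, with tolerance $\eta/n$ each. Convex combinations of slices remain independent of the factors already removed. We reach an encoder with $v=v(y)$. Follow (16), and then increase the slopes in absolute value, keeping $v$ fixed, until their penalties vanish. These last two stages do not increase the loss. $\square$

**Remark 1 (Positive definiteness).** Since $P_0\succeq-I$, we have $P\succeq(1-2p)I$, which is positive definite for $p<1/2$. In type (I), $P_0$ is a truncated convolution plus a nonnegative multiplication operator. It is positive definite when the proposal has a positive Fourier transform, as Gaussian and Laplace densities do. The wrapped Cauchy law has positive Fourier coefficients. In type (L), $P_0$ is a resolvent. This verifies the examples after Assumption 1.

### A.5 Proof of Theorem 3

For (a), the blockwise loss is a sum over planes, apart from a term depending only on the heads. Apply Lemma 4 and Theorem 1(a) to each plane not assigned to $s$.

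For (b), apply them to all planes together. On a plane not assigned to $s$, we have $v_j=u_j$, so this plane is independent of $s$.

For (c), consider $0<x<h$. If $x<y<1-h$, then (9) gives

$$
\Delta_h(x,y)\ge\frac{h}{(x+h)^2}\int_0^{x+h}\gamma r\,dr=\frac{\gamma h}{2}.
$$

If $y>1-h$, the same bound follows from $k(1)\ge\gamma$. By (6) and (8), the expected decrease in loss is at least

$$
\gamma h\int_0^h\!\!\int_x^1Q\big(U(x)-U(y)\big)\,dy\,dx\ \ge\ \frac{\gamma h}{2}\int_0^h\!\!\int_0^1Q\big(U(x)-U(y)\big)\,dy\,dx.
$$

Let $\bar U=\int_0^1U$. The last inner integral is at least

$$
\int_0^1Q\big(U(y)-\bar U\big)\,dy=p\,\mathbb E\operatorname{Var}(u_j\mid z').
$$

The expected decrease is therefore at least the claimed amount, and some realization of $T$ achieves it. $\square$

### A.6 Proof of Theorem 4

For $\alpha\le1$, the function $1-\exp(-(\sigma q)^\alpha)$ is concave on $[0,\infty)$. Part (a) follows from Theorem 2.

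For (b), let $\alpha>1$ and $\mu=\psi(1)$. Put $v_j=e^{-\mathrm iz_j}u_j$, and write $W(v)=w(|v_1|,|v_2|)$. With normalized Haar measure,

$$
\mathcal L=\sum_{j=1}^2\sum_{q\in\mathbb Z^2}\big(\psi(q_1)+\psi(q_2)\big)|\widehat v_j(q)|^2+2\int w(|v_1|,|v_2|).
$$

The function $w$ is smooth near $(1,1)$. At that point its gradient is zero and $\nabla^2w\succeq2\lambda I$. For small $\sigma$, the implicit function theorem gives $r=(r_1,r_2)$ near $(1,1)$ such that

$$
\partial_1w(r)=-\mu r_1,\qquad\partial_2w(r)=0,\qquad\nabla^2w(r)\succeq\lambda I.\tag{17}
$$

Consider $v^*=(r_1e^{\mathrm iz_2},r_2)$. Its loss is at least $\mu r_1^2>0$.

**Estimates on the symbol.** Define

$$
A_q=\tfrac12\big(\psi(q+1)+\psi(q-1)\big)-\mu,\qquad B_q=\tfrac12\big(\psi(q+1)-\psi(q-1)\big).
$$

Then $A_0=B_0=0$. Since $\psi$ increases with $|q|$, we have $A_q\ge A_1$ for $q\ne0$. As $\sigma\to0$,

$$
A_1/\mu\longrightarrow2^{\alpha-1}-1>0.
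$$

It follows that $|B_q|\le A_q+\mu\le C_\alpha A_q$ for $q\ne0$ and small $\sigma$. Uniform continuity of $x\mapsto e^{-|x|^\alpha}$ also gives $\sup_q|B_q|\to0$. Thus, for small $\sigma$,

$$
B_q^2\le\lambda A_q/4\quad\text{for every }q.\tag{18}
$$

**Expansion.** Fix such a $\sigma$. Write a nearby encoder as

$$
v_1=e^{\mathrm iz_2}(r_1+a_1+\mathrm ib_1),\qquad v_2=r_2+a_2+\mathrm ib_2,
$$

with $a_j,b_j$ real. Multiplying each plane by a constant phase near $1$ preserves the loss, so we may assume $\int b_j=0$. Let $\delta=(a_1,b_1,a_2,b_2)$. Pointwise,

$$
|v_j|=r_j+a_j+\frac{b_j^2}{2r_j}+O(|\delta|^3).
$$

By (17), the linear terms in the loss cancel. The potential contributes at least $\lambda(\|a_1\|_2^2+\|a_2\|_2^2)-\mu\|b_1\|_2^2$ to the quadratic part.

The first plane's Fourier multiplier acts on $a_1+\mathrm ib_1$ as $\psi(q_1)+\psi(q_2+1)$. Pair the frequencies $q$ and $-q$, and use that $a_1,b_1$ are real. The quadratic terms belonging to this plane are then at least

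$$
\sum_q\Big[\lambda|\widehat a_1(q)|^2+\big(\psi(q_1)+A_{q_2}\big)|\widehat b_1(q)|^2-2|B_{q_2}|\,|\widehat a_1(q)|\,|\widehat b_1(q)|\Big].
$$

By (18), the cross term has magnitude at most $\frac\lambda2|\widehat a_1(q)|^2+\frac12A_{q_2}|\widehat b_1(q)|^2$. Since $\widehat b_1(0)=0$, the sum is at least

$$
\tfrac\lambda2\|a_1\|_2^2+\min(\mu,A_1/2)\,\|b_1\|_2^2 .
$$

The second plane contributes at least $\lambda\|a_2\|_2^2+\mu\|b_2\|_2^2$. Hence, for some $c>0$,

$$
\mathcal L(v)-\mathcal L(v^*)\ge c\|\delta\|_2^2-O\big(\|\delta\|_\infty\|\delta\|_2^2\big).
$$

This is nonnegative when $\|\delta\|_\infty$ is small. Thus $v^*$ is a local minimum, and its first plane is $u_1=r_1e^{\mathrm i(z_1+z_2)}$. $\square$

### A.7 Proof of Proposition 5

The choice $u(s)=e^{\mathrm is}$, $g(t)=t$ has zero loss.

Let $N=\{|t|\ge t_0\}$ and $p_0=\mathbb P(N)$. Define

$$
F(r)=p_0(1-\cos\epsilon_\theta)\,r^2+W(r).
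$$

This function decreases at $r=0$ and increases for $r\ge1$. It therefore has a minimizer $r\in(0,1]$, and $F(r)>0$. Take $u^*\equiv r$ and $g^*=\epsilon_\theta\mathbf 1_N$. Their loss is $2F(r)$.

Let $(u,g)$ be uniformly close to $(u^*,g^*)$, and write $u=u(s)$ and $u^+=u(s^+)$. At $u=u^+=r$ and $\theta=\epsilon_\theta$,

$$
\partial_\theta\big|u^+-e^{\mathrm i\theta}u\big|^2=2r^2\sin\epsilon_\theta\in(0,\lambda_\theta).
$$

The derivative stays in this interval nearby. Consequently, on $N$,

$$
\big|u^+-e^{\mathrm ig(t)}u\big|^2+\lambda_\theta(\epsilon_\theta-|g(t)|)_+\ \ge\ \big|u^+-e^{\mathrm i\epsilon_\theta}u\big|^2.
$$

Off $N$, the equivariance error is nonnegative. Symmetry of $t$ gives $\mathbb E[\operatorname{Im}(u^+\bar u);N]=0$, so

$$
\mathbb E\big[|u^+-e^{\mathrm i\epsilon_\theta}u|^2;N\big]=\cos\epsilon_\theta\,\mathbb E\big[|u^+-u|^2;N\big]+2p_0(1-\cos\epsilon_\theta)\,\mathbb E|u|^2.
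$$

Since $\cos\epsilon_\theta>0$, it follows that

$$
\mathcal L(u,g)\ge2\,\mathbb E\,F(|u|)\ge2F(r)=\mathcal L(u^*,g^*).
$$

Thus $(u^*,g^*)$ is a collapsed local minimum with positive loss. $\square$
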